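# WHEN IS HYBRID QUANTILE–EXPECTILE REGRESSION LINEAR FOR TWO VALUES OF ITS TUNING PARAMETER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid quantile and expectile regression (HQER) mixes the check loss and the asymmetric squared loss with a weight $\gamma\in[0,1]$, which is chosen by comparing linear fits. We ask for which values of $\gamma$ one regression model can be linear at all levels. We answer this for covariates ranging over an open convex set and for conditional laws with finite means and smooth positive densities. If two positive values of $\gamma$ give a linear model, then all values do, and the model is either a location shift or a scale-location model with Student $t(2)$ errors. We also find all models that are linear both for quantiles and for one positive $\gamma$. For expectiles, these are exactly the scale-location models. For $0<\gamma<1$, the heteroscedastic ones form an explicit deformation of the scale-location family and have no exponential moment in either tail. The possible sets of correctly specified weights are therefore the empty set, the single points, the pairs $\{0,\gamma\}$, and $[0,1]$.

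## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) and expectile regression (ER; Newey and Powell, 1987) describe a conditional distribution by one hyperplane for each level $\tau\in(0,1)$. They are most useful under heteroscedasticity, when the hyperplanes are not parallel. The standard example is the linear scale-location model, in which both methods are correctly specified at every level (Koenker and Bassett, 1982; Newey and Powell, 1987).

Atanane, Mkhadri and Oualkacha (2025) joined the two methods through a convex combination of their losses, with weight $\gamma$ on the squared loss. The resulting HQER expectiles are M-quantiles in the sense of Breckling and Chambers (1988). These authors fit a linear model for each $\gamma$ in a grid and select one fit by cross-validation. A sparse version is developed in Atanane et al. (2026). They also observe that the hybrid, unlike its two components, is not scale equivariant. The standard example therefore gives no reason to expect it to be linear. This raises a question: *how many of the competing linear models can be correct at the same time?*

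The closest earlier results concern the relation between quantiles and expectiles. Koenker (1993) identified the law whose expectiles equal its quantiles, a rescaled $t(2)$ distribution. Zou (2014) constructed laws with a prescribed correspondence between the two levels. Jones (1994) showed that M-quantiles are the quantiles of another distribution. In regression, Efron (1991) used expectile hyperplanes to estimate percentiles, and Yao and Tong (1996) showed that, in a scale-location model, the correspondence between the levels does not depend on the covariate. These results either treat a single distribution or assume the scale-location form. We know of no converse that derives the model from linearity alone, even for QR and ER.

This paper gives such a converse for every pair of weights. We assume smooth positive conditional densities with finite means and an open convex covariate set, and linearity is always required at all levels. Theorem 1 treats the pairs $\{0,\gamma\}$ and produces new heteroscedastic models. Theorem 2 shows that two positive weights force either homoscedasticity or Koenker's law. Theorem 3 lists the possible sets of correct weights.

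The main proof studies two families of lines through their envelopes. This viewpoint is classical in web geometry (Pereira and Pirio, 2015). The envelopes lie outside the covariate range, and we reach them with generic points and Taylor homomorphisms, standard tools of differential algebra (Kolchin, 1973).

Section 2 fixes the notation and Section 3 states the results. Section 4 gives examples, Section 5 draws the consequences for selecting $\gamma$, and Section 6 concludes. The proofs are in the Appendix.

## 2 HQER methodology

### 2.1 HQER loss function

The loss is
$$C^\gamma_\tau(r)=|\tau-\mathbb 1\{r<0\}|\,\{(1-\gamma)|r|+\gamma r^2\}.$$
The HQER expectile $\xi_\gamma(\tau)$ of $Y$ minimizes $s\mapsto\mathbb E[C^\gamma_\tau(Y-s)-C^\gamma_\tau(Y)]$. We use the parameters
$$a=\frac{1-\gamma}{2\gamma}\in[0,\infty],\qquad t=2\tau-1\in(-1,1),$$
so that $a=0$ is ER and $a=\infty$ is QR.

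Let $Y$ have a positive density, distribution function $F=1-\bar F$ and mean $m$. Put $W(s)=\mathbb E|Y-s|$, so that $W'=2F-1$. For finite $a$, put
$$L_a(s)=aF(s)+\mathbb E(s-Y)_+,\qquad U_a(s)=a\bar F(s)+\mathbb E(Y-s)_+.$$
The first-order condition is $(1-\tau)L_a=\tau U_a$. Hence $s$ is the HQER expectile at the level
$$t_a(s)=\frac{L_a-U_a}{L_a+U_a}=\frac{aW'(s)+s-m}{a+W(s)},\qquad t_\infty(s)=W'(s).\tag{1}$$

### 2.2 The class of linear HQER models

A model is a family of conditional laws of $Y$ indexed by $x\in\mathcal X\subset\mathbb R^d$, where $d\ge1$.

**Assumption 1.** The set $\mathcal X$ is nonempty, open and convex. Each conditional law has a finite mean and a positive $C^\infty$ density on $\mathbb R$.

No regularity in $x$ is assumed.

**Definition 1.** The set of correctly specified weights is
$$\Gamma=\{\gamma\in[0,1]:\ x\mapsto\xi_\gamma(\tau\mid x)\text{ is affine for every }\tau\in(0,1)\}.$$

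A *scale-location model* is $Y=m(x)+\sigma(x)\varepsilon$, where $m$ and $\sigma>0$ are affine and the law of $\varepsilon$ does not depend on $x$. It is a *location-shift model* if $\sigma$ is constant.

## 3 Theoretical analysis of linear HQER models

### 3.1 Quantiles together with one positive weight

Let $Q(v,x)$, $-1<v<1$, be the conditional quantile of order $(1+v)/2$. Call $B:(-1,1)\to\mathbb R$ a *profile* if it is smooth and integrable, with $B'>0$ and $\int_{-1}^1B=0$. For a profile, define
$$\Lambda(v)=\int_v^1B(u)\,du>0,\qquad G(v)=\int_0^v\frac{u\,du}{\Lambda(u)}\ge0.$$

**Theorem 1.** *Let Assumption 1 hold, let $\gamma\in(0,1]$, and suppose that the model is not a location-shift model. Then $\{0,\gamma\}\subset\Gamma$ if and only if*
$$Q(v,x)=m(x)+\{\sigma(x)-aG(v)\}B(v)-av\tag{2}$$
*for a profile $B$, an affine $m$, and a nonconstant affine $\sigma$ with $\sigma(x)>\sup_v aG(v)$ on $\mathcal X$. In that case:*

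*(i) For every $x$, $Q(v,x)$ is the HQER expectile at the level $t=B(v)/\{vB(v)+\Lambda(v)\}$.*

*(ii) If $\gamma=1$, the model is a scale-location model.*

*(iii) If $\gamma<1$, then $\int_{-1}^1dv/\Lambda(v)<\infty$, and $\mathbb E(e^{\eta Y}\mid x)=\infty$ for every $x$ and every $\eta\ne0$.*

**Remark 1.** By (i), when both methods are linear they use the same hyperplanes under different labels. The covariate-free correspondence of levels behind Efron's calibration thus follows from joint linearity.

### 3.2 Two positive weights

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

*(i) The set $\Gamma$ contains two distinct points of $(0,1]$.*

*(ii) The model is a location-shift model, or a scale-location model with $\varepsilon\sim t(2)$.*

*(iii) $\Gamma=[0,1]$.*

**Theorem 3.** *The sets that occur as $\Gamma$ under Assumption 1 are exactly*
$$\varnothing,\qquad\{\gamma\}\ \ (0\le\gamma\le1),\qquad\{0,\gamma\}\ \ (0<\gamma\le1),\qquad[0,1].$$

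**Remark 2.** These results concern linearity at all levels. One level imposes much less. For example, symmetric conditional laws with an affine center are linear at $\tau=1/2$ for every $\gamma$.

## 4 Examples

### 4.1 Scale-location models

Let $Y=m(x)+\sigma(x)\varepsilon$ with $\sigma$ nonconstant. By (1), the conditional HQER expectile is $m(x)$ plus $\sigma(x)$ times the HQER expectile of $\varepsilon$ with parameter $a/\sigma(x)$. The effective weight thus changes with the covariate, unless $a\in\{0,\infty\}$.

Under Assumption 1, Theorem 2 gives $\Gamma=\{0,1\}$ unless $\varepsilon$ is $t(2)$ up to location and scale. With normal errors, for instance, QR and ER are correct and every proper hybrid is misspecified.

### 4.2 A model that singles out one hybrid

Fix $\gamma\in(0,1]$ and $\nu>2$. Let $V$ be uniform on $(-1,1)$, let $m$ be affine, and let $\sigma>0$ be affine and nonconstant. Consider
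$$Y=m(x)+\sigma(x)\frac{V}{(1-V^2)^{1/\nu}}+(\nu-2)\frac{1-\gamma}{2\gamma}\,V.\tag{3}$$
This model satisfies Assumption 1, has linear quantiles, and has all moments of order less than $\nu$.

Put $H=\sigma(x)(1-v^2)^{-1/\nu}+(\nu-1)a$. At $s=Q(v,x)$, direct integration gives
$$aW'+s-m=vH,\qquad a+W=\frac{\nu+(\nu-2)v^2}{2(\nu-1)}\,H.$$
The level $t_a=2(\nu-1)v/\{\nu+(\nu-2)v^2\}$ is therefore free of $x$, so $\gamma\in\Gamma$. Theorem 2 gives $\Gamma=\{0,\gamma\}$.

## 5 Selecting the tuning parameter $\gamma$

Suppose that Assumption 1 holds and that the model is not a location shift. If one conditional variance is finite, Theorem 2 leaves at most one correct positive weight. On the grid $\{0.1,\dots,0.9\}$ of Atanane et al. (2025), at least eight of the nine models are then misspecified at some level.

If instead the quantiles are linear and one conditional law has an exponential moment in one tail, Theorem 1 shows that every $\gamma\in(0,1)$ is misspecified at some level.

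These facts do not affect convergence of the estimator to the minimizer of the population loss. They show that, under heteroscedasticity, the choice of $\gamma$ involves approximation error as well as variance.

## 6 Conclusion

Under Assumption 1, we have determined all models that are linear at all levels for two HQER weights. Apart from location shifts and the $t(2)$ family, one of the two methods must be quantile regression, and the model must have the form (2). We have not treated nonsmooth densities, bounded responses, or linearity on only a subinterval of levels.

## Appendix

We begin with some notation and three lemmas. Differentiating (1) gives
$$(a+W)t_a'=aW''+1-t_aW'>0,$$
so each $t_a$ is a smooth increasing diffeomorphism from $\mathbb R$ onto $(-1,1)$.

After restriction to a line in $\mathcal X$, the covariate ranges over an open interval $I$. If $\gamma\in\Gamma$, the level sets of $t_a(x,s)$ in the strip $I\times\mathbb R$ lie on lines $s=\alpha(t)+x\beta(t)$. Evaluation at two values of $x$ shows that $\alpha$ and $\beta$ are smooth. Put
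$$D=\alpha'+x\beta',\qquad w=\alpha'\beta''-\alpha''\beta'.$$
We have $D>0$ for $x\in I$, so $t_a$ is jointly smooth.

On an interval of levels, $w\equiv0$ if and only if the lines belong to a *pencil*, that is, they pass through one point, possibly at infinity. Where $\beta'\ne0$, the *focal point* of a line is given by $x_c=-\alpha'/\beta'$ and $s_c=\alpha+x_c\beta$. It satisfies
$$D(t,x_c)=0,\qquad D_t(t,x_c)=-w/\beta',\qquad x_c'=w/\beta'^2,\qquad s_c'=\beta x_c'.\tag{A1}$$

The first lemma is elementary. Its expectile versions are due to Newey and Powell (1987) and Koenker (1993).

**Lemma 1.** *Consider one law with a finite mean and a smooth positive density.*

*(i) Each $t_a$ determines the law. If $0<a<\infty$ and $\phi(s)=\exp(-a^{-1}\int_0^st_a)$, then*
$$m=\frac{\int y\phi(y)\,dy}{\int\phi(y)\,dy},\qquad a+W(s)=\frac1{a\phi(s)}\int_s^\infty(y-m)\phi(y)\,dy.\tag{A2}$$

*(ii) Let $a\ne b$. Then $t_a=t_b$ on an interval if and only if $W^2=c^2+(s-m)^2$ there for some $c>0$. The common level $t$ then satisfies $s-m=ct/\sqrt{1-t^2}$. This holds on all of $\mathbb R$ exactly for the $t(2)$ laws, up to location and scale.*

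*Proof.* (i) By (1), $\{(a+W)\phi\}'=-(s-m)\phi/a$. Since $\phi$ decays exponentially in both directions, integration gives (A2). For $a=0$, use $m=t_0^{-1}(0)$ and $W=(s-m)/t_0$. The case $a=\infty$ is immediate.

(ii) The level $t_a$ is a weighted mean of $W'$ and $(s-m)/W$, with weight $a/(a+W)$ on the first. Thus $t_a=t_b$ means $WW'=s-m$. Integrate and use $W>|s-m|$. Finally, $2F-1=(s-m)/\sqrt{c^2+(s-m)^2}$ describes the shifted and rescaled $t(2)$ laws. ∎

For $0<a<b<\infty$ and functions $p,q$ of $s$, define
$$\delta=b-a,\qquad\kappa=\frac{bp-aq}{\delta},\qquad E_1=1+bp'-p\kappa,\qquad E_2=1+aq'-q\kappa,$$
$$\mathcal E=\delta(E_2E_1'-E_1E_2')+(qE_1-pE_2)(E_1-E_2).$$
The expression $\mathcal E$ is unchanged when $(a,p)$ and $(b,q)$ are exchanged. Consider also the system
$$z'=1,\qquad aM'+z=pM,\qquad bM'+z=q(M+\delta).\tag{A3}$$

**Lemma 2.** *If $p=t_a$ and $q=t_b$ for one law as in Lemma 1, then $\mathcal E=0$. Conversely, in any differential field whose constants include $\mathbb R$, the conditions $\mathcal E=0$ and $E_1\ne E_2$ imply that (A3) has a solution $(M,z)$.*

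*Proof.* The last two equations of (A3) are equivalent to
$$\delta M'=q(M+\delta)-pM,\qquad z=\kappa M-aq.\tag{A4}$$
Given (A4), differentiation yields $\delta z'=\delta+M(E_1-E_2)-\delta E_2$. Hence $z'=1$ is equivalent to $M(E_1-E_2)=\delta E_2$.

If $E_1\ne E_2$, this equation determines $M$, and the first equation of (A4) becomes $\mathcal E=0$. This proves the converse. For a law, $M=a+W$ and $z=s-m$ solve (A3), so $\mathcal E=0$ wherever $E_1\ne E_2$. At any other point $E_1=E_2=0$, and again $\mathcal E=0$. ∎

Suppose now that the model is linear for both $a$ and $b$. Write $p=t_a(x,s)$ and $q=t_b(x,s)$, and use the subscripts 1 and 2 for the two families of lines. Let $\mathcal T$ be the open subset of the strip where $\beta_1(p)\ne\beta_2(q)$. On $\mathcal T$, the levels $(p,q)$ are local coordinates.

**Lemma 3.** *Let $0<a<b<\infty$. At each point of $\mathcal T$, one of the following holds.*

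*(i) $w_1(p)=w_2(q)=0$.*

*(ii) Both are nonzero, and the arcs $(\alpha_1,\beta_1)$ at $p$ and $(\alpha_2,\beta_2)$ at $q$ have the same nondegenerate osculating conic.*

*Proof.* **Step 1: a polynomial identity.** Let $J_1=(p,\alpha_1,\beta_1,\alpha_1',\beta_1',\alpha_1'',\beta_1'')$, and define $J_2$ likewise. In $\mathcal E=0$, substitute
$$p_s=\frac1{D_1},\qquad p_{ss}=-\frac{\alpha_1''+x\beta_1''}{D_1^3},\qquad x=\frac{\alpha_2-\alpha_1}{\beta_1-\beta_2},\tag{A5}$$
and the analogous formulas for $q$. Clearing powers of $D_1$, $D_2$ and $\beta_1-\beta_2$ gives a polynomial identity $P(J_1(p),J_2(q))=0$, in which $p$ and $q$ vary independently.

Replace $J_1$ and $J_2$ by their Taylor series at the given point, viewed in the differential field $K=\mathbb C((u))$. The natural map $\mathbb C[[u]]\otimes_{\mathbb C}\mathbb C[[u]]\to\mathbb C[[u_1,u_2]]$ is injective, so the identity holds in the tensor product. Consequently
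$$P(\theta_1J_1,\theta_2J_2)=0\tag{A6}$$
for any two $\mathbb C$-algebra homomorphisms $\theta_1,\theta_2$ from $K$ to a common field.

If $w_1=w_2=0$ in $K$, then (i) holds. By symmetry, assume that $w_1\ne0$ in $K$. Then $\beta_1'\ne0$, and the first family has a focal point $c_1\in K^2$. Let $\Omega\supset K$ be algebraically closed and of larger cardinality than $K$. Let $\ell_2$ be the line $s=\alpha_2+x\beta_2$ in $\Omega^2$.

**Step 2: focal points must be shared.** We claim the following.

> If $\chi:K\to\Omega$ is a $\mathbb C$-embedding and $(x_0,s_0)=\chi(c_1)$ lies on $\ell_2$, then $\alpha_2'+x_0\beta_2'=0$.

Suppose not. Define the Taylor homomorphisms
$$\theta_1f=\sum_j\chi(f^{(j)})\frac{u_1^j}{j!},\qquad\theta_2f=\sum_jf^{(j)}\frac{u_2^j}{j!},$$
and put $S_i=\theta_i\alpha_i+x_0\theta_i\beta_i$. By (A1), $S_1-s_0$ has order exactly two in $u_1$. By our supposition, $S_2-s_0$ has order one in $u_2$. We can therefore choose $u_1,u_2\in\epsilon\,\Omega[[\epsilon]]$ with
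$$S_1=S_2=s_0+\epsilon^2,$$
where $u_1$ has order one and $u_2$ is even in $\epsilon$.

Equip $\Omega((\epsilon))$ with the derivation $d/ds=(2\epsilon)^{-1}d/d\epsilon$, which preserves parity. Write $p,q$ for $\theta_1p,\theta_2q$. Then $q$ is an even power series, while $p$ has a nonzero $\epsilon$-coefficient. So does $\theta_1\beta_1-\theta_2\beta_2$. The denominators in (A5) are thus nonzero, and (A5) holds with $x=x_0$. By (A6), $\mathcal E=0$.

Since $dp/ds$ has a pole, $E_1$ has a pole, whereas $E_2$ has none. Lemma 2 gives a solution of (A3) in $\Omega((\epsilon))$. The series $z=\epsilon^2+\text{const}$ is even, so the odd part of $M$ satisfies $bM_o'=qM_o$. If $M_o$ had odd order $n$, the left side would have order $n-2$ and the right side order at least $n$. Hence $M$ is even.

It follows that $pM=aM'+z$ is even. As $p$ is not even, $M=0$. Then $z=0$, which contradicts $z'=1$. The claim is proved.

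**Step 3: the envelope is a conic.** Let $\mathcal K$ be the Zariski closure of $c_1$ over $\mathbb C$. It is irreducible, and by (A1) it is neither a point nor a line. Every generic point of $\mathcal K$ in $\Omega^2$ equals $\chi(c_1)$ for some embedding $\chi$, by the choice of $\Omega$. The line $\ell_2$ is not defined over $\mathbb C$, because $(\alpha_2',\beta_2')\ne0$.

Suppose that $\mathcal K$ is the whole plane. Take $(x_0,s_0)\in\ell_2$ with $x_0$ transcendental over $K$. This point is generic, since otherwise $\ell_2$ would be a component of a complex curve. But $\alpha_2'+x_0\beta_2'\ne0$, contrary to Step 2. Thus $\mathcal K$ is a curve of degree $n\ge2$, and all its points outside $\mathbb C^2$ are generic.

Suppose next that $\ell_2$ contains a point $O\in\mathbb P^2(\mathbb C)$. Projection from $O$ is nonconstant on $\mathcal K$, so $\ell_2$ contains a generic point of $\mathcal K$. For such a line, however, $\alpha_2'+x\beta_2'$ vanishes only at $O$ if $O$ is finite, and nowhere otherwise. This again contradicts Step 2.

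All $n$ intersections of $\ell_2$ with the projective closure of $\mathcal K$, counted with multiplicity, are therefore finite and generic. By Step 2 they coincide. A generic point is neither singular nor a flex, so its intersection multiplicity is at most two. Hence $n=2$ and $\ell_2$ is tangent to $\mathcal K$.

By (A1), the line $s=\alpha_1+x\beta_1$ is also tangent to $\mathcal K$. Both formal arcs thus lie on the nondegenerate dual conic. The arcs are regular and this conic has no flex, so (ii) holds. ∎

### The proof of Theorem 1

Assume that $\{0,\gamma\}\subset\Gamma$. The mean $m(x)=\frac12\int Q(v,x)\,dv$ is affine, and we subtract it from $Y$. At $s=Q(v,x)$, equation (1) reads $t=Z/M$, where
$$Z=av+Q,\qquad M=a+W=a+vQ+\int_v^1Q(u,x)\,du,\qquad M_v=vQ_v.\tag{A7}$$
Both $Z$ and $M>0$ are affine in $x$.

**Step 1: the level $t$ depends only on $v$.** Restrict to a line in $\mathcal X$ and write $Q=\alpha(v)+x\beta(v)$. Then $t_x=\Delta/M^2$, where $\Delta=Z_xM-ZM_x$ depends only on $v$. Suppose that $J$ is a component of $\{\Delta\ne0\}$.

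On $J\times I$, put
$$g=Z_x-tM_x=\Delta/M,\qquad N=Z_v-tM_v=a+(1-tv)Q_v>0.$$
Along a level curve of $t$,
$$\frac{dx}{dv}=-\frac Ng,\qquad\frac{dg}{dv}=(1-tv)\beta',\qquad\frac{dQ_v}{dv}=Q_{vv}-\frac{\beta'N}{g}.$$
The slope of this curve in the $(x,s)$-plane is $\beta-gQ_v/N$. Its derivative along the curve is
$$\frac{2a\beta'}N-\frac{g(aQ_{vv}+tQ_v^2)}{N^2}.$$
The curve is straight, so
$$2a\beta'M\{aM+(M-vZ)Q_v\}=\Delta\,(aQ_{vv}M+ZQ_v^2).\tag{A8}$$
For each $v\in J$, this is an identity between polynomials in $x$. If $a=0$, it gives $Z\equiv0$ and hence $\Delta=0$, a contradiction. Let $a>0$.

If $M(v,\cdot)$ has a root, then $Z\ne0$ there, and (A8) shows that $Q_v$ vanishes there. If $M(v,\cdot)$ is constant, the coefficient of $x^3$ gives $\beta'(v)=0$. In both cases $Q_v=c(v)M$. Together with $M_v=vQ_v$, this gives $M=r(v)\omega(x)$ on $J\times I$, with $r>0$ and $\omega>0$ affine.

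If $\omega$ were constant, then $\beta'\equiv0$ on $J$, and the coefficient of $x$ in (A8) would give $\Delta Z_xQ_v^2=0$. This is impossible, since then $\Delta=Z_xM$. We may therefore take $\omega$ as the covariate. On $J$, for some constant $v_0$, we then have
$$M=rx,\qquad Q=-av_0+x\beta,\qquad\beta'>0,\qquad r'=v\beta',\qquad\Delta=-ar(v-v_0).$$
The coefficient of $x^3$ in (A8) now gives $2r=(v+v_0)\beta$. Differentiation gives $\beta=(v-v_0)\beta'$, and therefore
$$2r=(v^2-v_0^2)\beta'.$$
As $r>0$, we have $0\notin J$. So $J$ has an endpoint in $(-1,1)$. At this endpoint $\Delta=0$ and $r>0$, so the endpoint is $v_0$. The last display then gives $r=0$, a contradiction. Hence $t=T(v)$ on all of $\mathcal X$, with $T'>0$.

**Step 2: the form of the model.** The centered laws are not all equal. Let $(B,M_0)$ be the difference of the pairs $(Q,M)$ at two covariate values where they differ. By (A7),
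$$\int_{-1}^1B=0,\qquad B=TM_0,\qquad M_0=vB+\Lambda,\qquad M_0'=vB'.$$
It follows that $(1-vT)M_0'=vT'M_0$ and $(1-vT)B'=T'M_0$. The first equation shows that $M_0$ never vanishes, and we choose the sign so that $M_0>0$. The second shows that $B$ is a profile.

Put $S=M/M_0>0$. Then $Q=SB-av$, and $M_v=vQ_v$ becomes $S_v=-av/\Lambda$. Thus $S=\sigma(x)-aG(v)$, where $\sigma(x)=S(0,x)$ is affine and nonconstant. This is (2). Positivity of $S$ gives $\sigma\ge\sup aG$, and the inequality is strict because $\mathcal X$ is open.

**Step 3: the converse and the consequences.** Assume (2), with $m=0$, and put $S=\sigma-aG$. This function is positive and bounded in $v$, and $(S\Lambda)_v=-Q-2av$. Therefore
$$\int_v^1Q(u,x)\,du=S\Lambda-a(1-v^2).$$
The mean is zero, and (A7) gives $Z=SB$ and $M=S(vB+\Lambda)$. This proves (i) and $\{0,\gamma\}\subset\Gamma$. Setting $a=0$ in (2) gives (ii).

If $a>0$, then $G$ is bounded, so $\int dv/\Lambda<\infty$. Suppose that $\mathbb E(e^{\eta Y}\mid x)<\infty$ for some $\eta>0$. Then $Q(v,x)\le C\log\frac1{1-v}$ near $v=1$. Since $S(\cdot,x)$ is bounded away from zero, $B$ satisfies a bound of the same form. Hence $\Lambda(v)\le C'(1-v)\log\frac1{1-v}$ near $1$, and $\int dv/\Lambda=\infty$, a contradiction. The case $\eta<0$ is symmetric. ∎

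### The proof of Theorem 2

Location equivariance and Lemma 1(ii) show that (ii) implies (iii). Clearly (iii) implies (i).

It suffices to prove that (i) implies (ii) on each line in $\mathcal X$. Indeed, if one conditional law is not of $t(2)$ type, the lines through its covariate value then show that all the laws are its translates. Otherwise all the laws are of $t(2)$ type. In both cases, linearity of the HQER expectiles makes the location and scale affine.

So let $x\in I$, and let the model be linear for $0\le a<b<\infty$. Steps 1–4 treat $a>0$, and Step 5 treats $a=0$.

**Step 1: the possible crossing patterns.** If the two lines through a point have the same slope, they coincide. A component $\mathcal U$ of $\mathcal T$ is therefore of the form $\{p\in J\}$ for an open interval $J$. Its boundary in the strip consists of common lines.

Where alternative (ii) of Lemma 3 holds, the osculating conic is a function of $p$ alone and also of $q$ alone. It is therefore locally constant, and both arcs lie on it. A nondegenerate conic has nonzero curvature, so this alternative is both open and closed in $\mathcal U$. Hence, throughout $\mathcal U$, either both families are tangent to one real nondegenerate conic $\mathcal K$, or they belong to two distinct pencils.

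In the conic case, the two tangents through a point coincide only on $\mathcal K$, which contains no segment. Thus $\mathcal U$ is the whole strip, and it does not meet $\mathcal K$. The vertical point at infinity is not on $\mathcal K$, since otherwise all but one of the vertical lines would meet $\mathcal K$ at a finite real point. So, as $s\to\infty$, the two tangents through $(x,s)$ converge to two distinct lines through that point, neither of which is the vertical line at $x$.

Two distinct pencils share exactly one line, so in that case $\mathcal U$ contains an upper or a lower end of the strip. If the shared line is vertical or at infinity, then $\mathcal U$ is the whole strip.

After replacing $Y$ by $-Y$ if necessary, three cases remain.

- **(A)** At a fixed $x'\in I$, the slopes of the two lines through $(x',s)$, divided by $s$, have distinct finite limits as $s\to\infty$.
- **(B)** On the whole strip, the families are pencils with distinct finite vertices on one vertical line.
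- **(C)** On the whole strip, the families are parallel pencils with different slopes.

In case (C), Lemma 1(i) gives a location-shift model. The two slopes are then equal, a contradiction.

**Step 2: case (A) is impossible.** Take $x''\ne x'$ close to $x'$. Let $T_i(s)$ be the height at $x''$ of the line of family $i$ through $(x',s)$. Then $T_1(s)/s$ and $T_2(s)/s$ have distinct positive limits.

Put $\lambda_a=L_a/U_a$, $\lambda_b=L_b/U_b$ and $R=\lambda_a/\lambda_b\in[a/b,b/a]$. Each of $\lambda_a$ and $\lambda_b$ is constant along its own lines, so
$$\frac{\lambda_b(x'',T_1(s))}{\lambda_b(x'',T_2(s))}=\frac{R(x',s)}{R(x'',T_1(s))}.\tag{A9}$$
The right side is bounded above and below. Also, $L_b(s)\sim s$ and $U_b$ is decreasing. Hence, at $x''$, there are $\rho>1$ and $C$ such that $U_b(s)\le CU_b(\rho s)$ for large $s$. Exchanging $x'$ and $x''$ gives the same at $x'$. At both points,
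$$\bar F(\rho s)\le\frac{\mathbb E(Y-s)_+}{(\rho-1)s}\le\frac{CU_b(\rho s)}{(\rho-1)s}.$$
Thus $U_a/U_b\to1$ and $R\to1$, so (A9) tends to $1$. But whenever $s_1\to\infty$ and $s_2/s_1\to\rho_0>1$, we have $\liminf\lambda_b(s_2)/\lambda_b(s_1)\ge\rho_0$. This is a contradiction.

**Step 3: case (B) is impossible.** After translations and a possible reflection of $x$, we have $I\subset(0,\infty)$ and
$$p=R_1(s/x),\qquad q=R_2((s-c)/x),\qquad c\ne0,$$
where $R_1,R_2$ are increasing bijections from $\mathbb R$ onto $(-1,1)$.

For every $x>0$, define $m$ and $M=a+W$ by (A2) with $t_a=R_1(s/x)$. They need not come from a distribution, but they satisfy $aM_s+s-m=pM$. For fixed $y$, we have $\phi(xy)=\exp(-\frac xa\int_0^yR_1)$. Hence $m$, $M$ and $M_s$, evaluated at $s=xy$, are real analytic in $x>0$.

For $x\in I$ and $s=xy$, equation (A3) gives
$$bM_s+s-m=R_2(y-c/x)\,(M+\delta).\tag{A10}$$
Here $M+\delta>0$, $c\ne0$ and $y$ is arbitrary, so $R_2$ is real analytic on $\mathbb R$. By analytic continuation, (A10) holds for all $x>0$ and all $y$.

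Fix $s$ strictly between $0$ and $c$, and let $x\downarrow0$. The functions $\phi$ converge to $e^{-|\cdot|/a}$ and are dominated by $Ce^{-|\cdot|/(2a)}$. Therefore $m\to0$, $M\to a+|s|$ and $M_s\to\operatorname{sgn}s$. Equation (A10) becomes
$$\operatorname{sgn}(s)\,(b+|s|)=\operatorname{sgn}(s-c)\,(b+|s|),$$
which is false. We conclude that $\mathcal T$ is empty.

**Step 4: the two families coincide.** Now $q$ is a smooth function of $p$. Fix a level with $\beta_1'(p)\ne0$. The derivatives $p_s,q_s,p_{ss},q_{ss}$ are rational functions of $x$ that vanish at infinity. The identity $\mathcal E=0$ is rational in $x$, and letting $x\to\infty$ gives
$$(q-p)^2\kappa=0.$$
The function $\kappa$ cannot vanish on an interval of levels, since (A4) would then give $z=-aq$, which is decreasing in $s$. Thus $q=p$ wherever $\beta_1'\ne0$.

On a component of $\{\beta_1'\ne0\}$, Lemma 1(ii) gives $D_1=c(x)(1-p^2)^{-3/2}$. So $c$ is affine, and $\beta_1'$ is a nonzero constant times $(1-p^2)^{-3/2}$. The component can therefore have no endpoint in $(-1,1)$.

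Either $\beta_1'\equiv0$, and Lemma 1(i) gives a location-shift model, or $q\equiv p$, and Lemma 1(ii) gives the $t(2)$ model.

**Step 5: the case $a=0$.** The mean is an expectile, so it is affine, and we subtract it. Write $\xi=\alpha(p)+x\beta(p)$ for the expectiles. For $p\ne0$ we have $W=\xi/p$, and (1) gives
$$q=\frac{pD(b+p\xi)-b\xi}{pD(bp+\xi)}.\tag{A11}$$
Use $(p,x)$ as coordinates and put $h=q_x/q_p$. The level curves of $q$ have slope $\zeta=\beta-Dh$ in the $(x,s)$-plane. They are straight, so
$$\zeta_x-h\zeta_p=0.$$
For fixed $p$, this identity is rational in $x$, so it extends beyond $I$.

Suppose that $w\not\equiv0$. By (A1), there is an interval of levels on which $p,w,\beta',\beta,s_c$ are all nonzero and on which $bp+s_c$ vanishes either nowhere or identically. In the latter case $bp+\xi=\beta D/\beta'$. Near the curve $D=0$, formula (A11) therefore reads $q=D^{-k}g$, with $k\in\{1,2\}$ and $g$ smooth and nonzero.

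It follows that $h$ extends smoothly across this curve, with $h=\beta'/D_p\ne0$ on it. There $\zeta_p=0$ and $\zeta_x=-\beta'h\ne0$, contradicting the identity above.

Hence $w\equiv0$. Since $\xi=0$ at $p=0$, we obtain $\xi=e(p)\omega(x)$ with $\omega>0$ affine. By Lemma 1(i), this is a scale-location model, so $0\in\Gamma$. If $\omega$ is constant, it is a location shift.

Otherwise, let $B$ and $W_0$ be the quantile function and the function $W$ of the standardized error. Theorem 1(i), applied with parameter $b$, shows that
$$\frac{bv+\omega B(v)}{b+\omega W_0(B(v))}$$
does not depend on $\omega$. Thus $v=B(v)/W_0(B(v))$, that is, $t_\infty=t_0$. Lemma 1(ii) gives the $t(2)$ law. ∎

### The proof of Theorem 3

By Theorem 2, no other set can occur. Location shifts give $[0,1]$, model (3) gives $\{0,\gamma\}$, and $Y=x_1^2+\varepsilon$ with normal $\varepsilon$ gives $\varnothing$. It remains to construct the singletons.

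Fix $\gamma$, and let $\alpha(t)$ be the HQER expectile of $\mathcal N(0,1)$ at level $t$. Let $\beta\not\equiv0$ be smooth and odd, with compact support in $(-1,0)\cup(0,1)$. For small $|x|$, the function $\alpha+x\beta$ has a smooth odd inverse $t(x,\cdot)$. This inverse agrees with $t(0,\cdot)$ near zero and outside a fixed compact set.

For $a=\infty$, put $F=(1+t)/2$. For $a=0$, put $W=s/t$. For $0<a<\infty$, define $W$ by (A2), where $m=0$ by symmetry. In the last two cases, $W$ is jointly smooth, is even in $s$, and agrees with its standard normal counterpart outside a fixed compact set. For small $|x|$ we therefore have $W_{ss}>0$. Then $W_{ss}/2$ is a density with $\mathbb E|Y-s|=W(s)$, and its level function (1) is $t(x,\cdot)$.

In all three cases, Assumption 1 holds on a small interval and $\gamma\in\Gamma$. The conditional laws are distinct and symmetric, and all have exactly standard normal tails. The model is thus not a scale-location model, and it has exponential moments. Theorems 1 and 2 exclude a second element of $\Gamma$. ∎

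## References

Atanane, A., Mkhadri, A. and Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.

Atanane, A., Mkhadri, A. and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.

Breckling, J. and Chambers, R. (1988). M-quantiles. *Biometrika*, 75, 761–771.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, 1, 93–125.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters*, 20, 149–153.

Koenker, R. (1993). When are expectiles percentiles? (Solution). *Econometric Theory*, 9, 526–527.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Koenker, R. and Bassett, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. *Econometrica*, 50, 43–61.

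Kolchin, E. R. (1973). *Differential Algebra and Algebraic Groups*. Academic Press.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.

Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

Yao, Q. and Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *Journal of Nonparametric Statistics*, 6, 273–292.

Zou, H. (2014). Generalizing Koenker's distribution. *Journal of Statistical Planning and Inference*, 148, 123–127.
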